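# Tight Bounds for Short Path Optimization on the $D$-Spin Glass at Large $D$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much short path algorithms can gain over Grover search on the random $D$-spin model, for large odd $D$ and $N\to\infty$. We allow any sequence of jumps between ground states of Hamiltonians $V-P$ with inverse polynomial gaps, where $V$ is diagonal and $-P$ is a stoquastic function of the transverse field. We impose a tunnelling condition: configurations with energy above $-N\ln^3D/\sqrt D$ must be classically forbidden. The algorithms of Hastings and of Dalzell, Pancotti, Campbell and Brandão satisfy it. We prove that some jump has overlap at most $2^{-N/2}\exp[(1+o(1))N\ln^2D/(8D)]$, even if the potentials are designed with knowledge of the solution, and that a step potential attains this bound. The two known algorithms gain less, and we find their exponents. For Hastings' algorithm with strength $b<1$ and odd power $20D\le K\le e^{\sqrt D/2}$, the gain is $\exp[(\mathrm{Li}_2(b)+o(1))N/(2DK)]$. We also give a two-body Ising instance on which no gapped path built from monotone functions of the cost and odd powers of the transverse field gains more than a polynomial factor.

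## I. Introduction

Grover search finds the ground state of a diagonal Hamiltonian $H_Z$ on $N$ qubits in time $\mathcal O^*(2^{N/2})$, where $\mathcal O^*$ hides polynomial factors. Hastings [1,2] improved on this by passing through the ground state of
$$H_s=H_Z-sB(X/N)^K,\qquad X=\sum_iX_i,\qquad B=b|E_0|, \tag{1}$$
at $s=1$. Here $E_0$ is the minimum of $H_Z$, $K$ is odd and $0<b<1$. If all terms of $H_Z$ have degree $D$ and there are few low energy states, he gains a factor $\exp[bN/(2DK)]$. Dalzell, Pancotti, Campbell and Brandão [4] moved the nonlinearity from $X$ to $H_Z$, using
$$-X/N-\nu(H_Z/E_0),\qquad \nu(x)=b\max\{0,(x-1+\eta)/\eta\}. \tag{2}$$
On the random $D$-spin model they proved a gain $\exp(cN/D^3)$ with $c>0$. Ref. [5] extends the approach to other Markov chains.

These are upper bounds on the running time, and numerical work [3,4] suggests that the actual gain is larger. Le Gall and Tamaki [6] gave a classical algorithm which, after amplitude amplification, improves on the bounds of Ref. [4]. Ozgul and Chakrabarti [7] improved on that with an algorithm that does not prepare ground states. Neither result says how fast the short path algorithms really are, or what better functions of $X$ and $H_Z$ would achieve. We know of no earlier lower bound on their running time for the $D$-spin model. Here we prove such bounds, with sharp leading constants as $D\to\infty$.

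### A. Problem Definition

The *random instance* is
$$H_Z=\sqrt{N\Big/\tbinom ND}\ \sum_{|I|=D}J_I\prod_{i\in I}Z_i ,$$
with independent standard Gaussians $J_I$. We take $D$ odd, so that the ground state $u^*\in\{\pm1\}^N$ is unique. We fix $D$ sufficiently large and let $N\to\infty$. The notation $o(1)$ and the phrase "with high probability" refer to that limit. We write $o_D(1)$ for an error that, for large $N$, is bounded by a function of $D$ tending to zero. Define
$$\ell=\ln D,\qquad \lambda=\ell^3/\sqrt D,\qquad L=\{u:H_Z(u)\le-\lambda N\}.$$
Since $|E_0|/N$ is close to $\sqrt{2\ln2}$, the threshold defining $L$ is a vanishing fraction of $E_0$.

Let $d(u,v)$ be the Hamming distance. A matrix is *radial* if its entries depend only on $d(u,v)$, or equivalently if it is a function of $X$. A *driver* is a radial stochastic matrix $P$ that vanishes at distances $0$ and $N$. Examples are $(X/N)^K$ for odd $K<N$, and mixtures of these. We rescale each Hamiltonian to the form
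$$H=V-P,$$
with $V$ real and diagonal, and measure gaps in these units. Let $E$ be its ground energy. We say that $H$ obeys the *tunnelling condition* if
$$V(u)\ge E+1\quad\text{for all }u\notin L. \tag{3}$$
The least possible kinetic energy is $-1$, so this says that the complement of $L$ is classically forbidden. For fixed $b,\eta<1$ and large $D$, condition (3) holds for (1) because the ground energy of $H_s$ is at most $E_0$. It holds for (2) because $V=0$ outside $L$ and $E\le-1$.

A *path* is a sequence of states that begins with $\psi_+=|+\rangle^{\otimes N}$, passes through any number of ground states of such Hamiltonians, and ends with $|u^*\rangle$. A *jump* between consecutive states is carried out by amplitude amplification, which takes a number of rounds proportional to the inverse of their overlap. All our statements about time refer to this cost. A gapped adiabatic segment is a sequence of jumps with overlap near $1$.

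### B. Main Results

The first theorem finds the best path obeying (3).

**Theorem 1.** *For the random instance, the following hold with high probability.*

1. *Consider any path whose Hamiltonians obey (3) and have gap at least $\Delta$, where $e^{-N\ell^3/(6D)}\le\Delta\le1$. The drivers and potentials may depend arbitrarily on the instance. Some jump has overlap at most*
$$\Delta^{-1}\,2^{-N/2}\exp\Big[(1+o_D(1))\frac{\ln^2D}{8D}N\Big].$$
2. *Let $\Pi_L$ project onto $L$. The Hamiltonian $-X/N-(1-4\ell/\sqrt D)\,\Pi_L$ obeys (3) and has gap at least $1/N$. Its ground state $\psi$ has $\langle\psi_+|\psi\rangle=1-o(1)$ and*
$$\psi(u^*)\ge2^{-N/2}\exp\Big[(1-o_D(1))\frac{\ln^2D}{8D}N\Big].$$

So, with inverse polynomial gaps, two jumps and a single-spin driver are optimal to leading order.

The second theorem shows that the exponents of the known algorithms are smaller by a factor of order at least $\ln^2D$. Let $\mathrm{Li}_2(b)=\sum_{n\ge1}b^n/n^2$, which lies between $b$ and $\pi^2b/6$.

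**Theorem 2.** *Fix $b,\eta\in(0,1)$. In items 1 and 2, $K$ is odd and $\psi$ is the ground state of (1) at $s=1$.*

1. *Let $H_Z$ be any instance whose terms all have the same fixed degree $D$, and let $K=o(N)$. Suppose $\psi$ has amplitude at least a positive constant on some ground state of $H_Z$. Then*
$$\langle\psi_+|\psi\rangle\ge2^{-N/2}\exp\Big[(\mathrm{Li}_2(b)-o(1))\frac{N}{2DK}\Big].$$
2. *Take the random instance and $3\le K\le e^{\sqrt D/2}$. With high probability, if $H_1$ has inverse polynomial gap and $\psi(u^*)\ge1/2$, then*
$$\langle\psi_+|\psi\rangle=2^{-N/2}\exp\Big[(\mathrm{Li}_2(b)+o_D(1))\frac{N}{2DK}\Big].$$
*If also $K\ge20D$, both hypotheses hold with high probability, and the gap is inverse polynomial for all $s\in[0,1]$.*
3. *For the random instance, with high probability, (2) has gap at least $1/N$, and its ground state $\psi$ has $\langle\psi_+|\psi\rangle=1-o(1)$ and*
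$$\psi(u^*)=2^{-N/2}\exp\Big[(c_{b,\eta}+o_D(1))\frac N{2D}\Big],\qquad c_{b,\eta}=\int_0^1\ln\frac1{1-\nu(x)}\,\frac{dx}x<\mathrm{Li}_2(b).$$

Ref. [1] derives the hypothesis of item 1 from its promise on the density of states. Hence, for $K=o(N)$, the constant $b$ in the running times of both of its main theorems can be raised to $\mathrm{Li}_2(b)-o(1)$. By item 2, no larger constant is valid for all $D$ on the instances where the algorithm works.

On some instances the tunnelling condition can be dropped.

**Theorem 3.** *Consider paths through Hamiltonians $g(H_Z)-(X/N)^K$ with inverse polynomial gaps, where $g$ is nondecreasing, $K<N$ is odd, and both may change from step to step. Condition (3) is not assumed.*

1. *Let $H_Z=(N-3)Z_1Z_2-(Z_1+Z_2)\sum_{i>2}Z_i$, with gaps and states taken in the subspace $\prod_iX_i=1$. Every such path has a jump with overlap $\mathcal O^*(2^{-N/2})$.*
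2. *Add one qubit to the random instance, replacing $H_Z$ by the mixed-degree Hamiltonian $\frac12(1+Z_0)H_Z-\frac12(1-Z_0)\lambda N$ and $X/N$ by $X/(N+1)$. With high probability, every such path has a jump obeying the bound of Theorem 1, item 1.*

The instance in item 1 has integer weights, degree two and exactly two ground states. So the promise on the density of states in Ref. [1] cannot be removed by tuning $B$ and $K$, or by a monotone change of the cost.

### C. Outline

Section II shows that $L$ breaks into well separated clusters of volume at most $\Omega=\exp[(1+o_D(1))N\ell^2/(4D)]$. Section III is deterministic and contains the main argument. A gapped ground state is either extended or localized at one cluster, and states of different types have overlap at most about $\sqrt{\Omega/2^N}$. Section IV treats the step potential and Section V treats the known algorithms. Section VI assembles the proofs.

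Shattering in this model is studied in Refs. [9,10]. Our definition of clusters and our union bound over chains of points follow Kouraich, Manai and Warzel [8], who bound cluster diameters. We need the sharp volume, and obtain it with the spread families of Ref. [13]. Manai and Warzel [11] computed the $\ell_1$ norm of the localized ground state at $D=\infty$, where clusters are points. The energy denominators that produce our dilogarithm also appear in the nonrigorous forward scattering calculation of Ref. [12]. The plateaus in Theorem 3 are in the spirit of the toy models of Refs. [2,15].

We write $|f|$ and $|f|_1$ for the $\ell_2$ and $\ell_1$ norms, $f_A$ for the restriction of $f$ to $A$, and $1_A$ for the indicator vector. Ground states are nonnegative unit vectors. Inequalities between vectors are entrywise, and $\lesssim$ hides a factor polynomial in $N$. The binary entropy in nats is $S(\cdot)$.

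## II. Geometry of the Low Energy States

Let $\bar d=\min(d,N-d)$. We call a set $L$ *$(R,\Omega,\zeta)$-sparse* if $\zeta=e^{-cN}$ for a constant $c>0$, $\Omega\le\zeta^{-1/4}$, and $L$ is partitioned into clusters so that:

- Each cluster has at most $\Omega$ points, and points of different clusters have $\bar d>2R$.
- Every Hamming sphere of radius strictly between $R$ and $N-R$ has at most a fraction $\zeta$ of its points in $L$.
- The set $L$ has at most $\zeta2^N$ points, and so does $C^+=\{u:\bar d(u,C)\le R\}$ for each cluster $C$.

The sets $C^+$ are disjoint. For a radial matrix $A$, let $\|A\|_1$ be its absolute row sum, and let $A^{\rm far}$ keep only the entries with $\bar d>R$. The second property gives
$$\sum_{v\in L}|A^{\rm far}(u,v)|\le\zeta\|A\|_1\quad\text{for all }u. \tag{4}$$
In particular, the part of $\Pi_LA\Pi_L$ that joins different clusters has operator norm at most $\zeta\|A\|_1$.

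For the random instance,
$$\mathbb E\,H_Z(u)H_Z(v)=N\kappa(u,v),\qquad\kappa=q^D+O(1/N),\qquad q=1-2d(u,v)/N.$$
Set $r=\ell^2/D$ and $R=\lceil rN\rceil$. The clusters are the components of $L$ when points with $\bar d\le2R$ are joined.

**Lemma 1.** *With high probability $L$ is $(R,\Omega,\zeta)$-sparse, with*
$$\Omega=\exp[(1+o_D(1))N\ell^2/(4D)],\qquad\zeta=\exp[-N\ell^3/(2D)].$$
*The bound on spheres also holds at radii $R$ and $N-R$.*

*Proof.* Let $\delta_0=\ell/(4D)$ and $m=\lceil16/\lambda^2\rceil$. Call two points *separated* if $\bar d\ge2\delta_0N$. They then have $|q|^D\le1/D\le1/(2m)$. The total energy of $m$ pairwise separated points therefore has variance at most $2mN$, and
$$\Pr[\text{all }m\text{ points lie in }L]\le e^{-m\lambda^2N/4}. \tag{5}$$

*Covering a cluster.* A *chain* is a list of $m$ pairwise separated points in which each point after the first has $\bar d\le3R$ to an earlier one. There are at most $2^Ne^{mNS(3r)+o(N)}$ chains, and $S(3r)\le\lambda^2/8$. By (5), the expected number inside $L$ is at most $2^Ne^{-2N+o(N)}$. We may assume there are none.

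Choose pairwise separated points in a cluster one at a time. Suppose some point of the cluster is separated from all those chosen. By connectivity, such a point exists within $2R+2\delta_0N\le3R$ of a chosen point, and we take it next. The process stops before reaching $m$ points. So the cluster is covered by $2m$ Hamming balls of radius $2\delta_0N$. None of these balls contains $m$ pairwise separated points of $L$, since those would form a chain.

*Volume.* Let $\mathcal A$ consist of the points of $L$ at a given distance $k\le2\delta_0N$ from the center of a ball, viewed as $k$-subsets of the spins. Put $p=1/(4e\ell)$ and $j=\lceil\delta_0N/\ell\rceil$. Let $T$ be maximal among the sets contained in at least $p^{|T|}|\mathcal A|$ members of $\mathcal A$. Let $\mathcal F$ consist of those members with $T$ deleted.

By maximality, any $j$-set lies in at most a fraction $p^j$ of $\mathcal F$. Two independent random members thus share $j$ or more elements with probability at most $\binom kjp^j\le2^{-j}$. Hence there are $m$ members that pairwise share fewer than $j$ elements. These would be pairwise separated if $k-|T|\ge\delta_0N+j$. So $k-|T|<\delta_0N+j$, and
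$$\ln|\mathcal A|\le\ln(p^{-k}|\mathcal F|)\le N\big[2\delta_0\ln(4e\ell)+S(\delta_0+\delta_0/\ell)+o(1)\big]=(1+o_D(1))\delta_0\ell N .$$
Summing over $k$ and over the balls gives the bound $\Omega$.

*Spheres.* A sphere of radius in $[R,N-R]$ has at least $\exp[(1-o_D(1))N\ell^3/D]$ points. Suppose a fraction greater than $\zeta$ lies in $L$. Each point is separated from all but $\exp[O(N\ell^2/D)]$ others, which is a negligible part of this intersection. So at least a fraction $\zeta^m/2$ of the $m$-tuples in the sphere are pairwise separated and lie in $L$. By (5) and Markov's inequality, this has probability at most $2\zeta^{-m}e^{-m\lambda^2N/4}\le2e^{-2N}$. There are at most $N2^N$ spheres.

Finally, $\mathbb E|L|\le2^Ne^{-\lambda^2N/2}$ and $|C^+|\le\Omega e^{NS(r)+o(N)}$, which give the third property. ∎

Next we find the shape of the well around $u^*$. From now on $\delta=d(u,u^*)/N$ and $q=1-2\delta$, unless stated otherwise. Set $\delta_-=e^{-\sqrt D}$ and $\epsilon=D^{-1/5}$.

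**Lemma 2.** *With high probability $N\le|E_0|\le2N$, and*
$$|H_Z(u)-q^DE_0|\le\lambda N/2\qquad\text{for }\delta\le4r, \tag{6}$$
$$H_Z(u)-E_0\ge(1-\epsilon)(1-q^D)|E_0|\qquad\text{for }\delta_-\le\delta\le4r. \tag{7}$$
*The cluster $C^*$ of $u^*$ lies in $d(\cdot,u^*)<R$, and all other points of $L$ have $\bar d(\cdot,u^*)>4rN$.*

*Proof.* We first locate $E_0$ by the standard second moment method (compare Ref. [14]). Let $h^2=2\ln2-2e^{-D/3}$, and let $Y$ count configurations with energy at most $-hN$. Then $\mathbb EY=2^Ne^{-h^2N/2-o(N)}$. Put $I(q)=\ln2-S((1-q)/2)$. Pairs with overlap $\pm q$, where $q\ge0$, contribute at most
$$4^N\exp\big[-NI(q)-Nh^2/(1+q^D)+o(N)\big]$$
to $\mathbb EY^2$. So $\mathbb EY^2\le e^{o(N)}(\mathbb EY)^2$, provided that $(1+q^{-D})I(q)\ge h^2$ for $0<q\le1$.

For $q\le0.8$ this follows from $I(q)\ge q^2/2$. For $q=1-2x\ge0.8$ we have $I(q)\ge1/3$, and
$$(1+q^{-D})I(q)\ge(2+2Dx)I(q)\ge2\ln2-2\big[S(x)-Dx/3\big]\ge h^2,$$
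because $\max_x[S(x)-tx]=\ln(1+e^{-t})$. Thus $\Pr[Y>0]\ge e^{-o(N)}$. Since $E_0$ is a $\sqrt N$-Lipschitz function of $J$, Gaussian concentration gives $E_0\le-hN+o(N)$ with high probability. A union bound gives $|E_0|\le2N$.

The expected number of $v$ with $H_Z(v)\le-N(2\ln2-3e^{-D/3})^{1/2}$ is at most $\exp(\frac32Ne^{-D/3})$, and $u^*$ is among them. The variable $H_Z(u)-\kappa(u,v)H_Z(v)$ is independent of $H_Z(v)$ and has variance at most $2N(1-\kappa)$. Take a union bound over these $v$ and over the at most $e^{NS(\delta)}$ points $u$ at each distance. With high probability, for all $u$,
$$|H_Z(u)-q^DE_0|\le2N\sqrt{(1-q^D)\big(S(\delta)+2e^{-D/3}\big)}+o(N).$$
Since $S(4r)=O(\ell^3/D)$, this gives (6). On $[\delta_-,4r]$, the bound $1-q^D\ge\frac12\min(1,D\delta)$ gives $S(\delta)+2e^{-D/3}=O(D^{-1/2})(1-q^D)$, and (7) follows.

By (6), no point with $R\le d(u,u^*)\le4rN$ is in $L$. Nor is any point within $4rN$ of $-u^*$, because $H_Z(-u)=-H_Z(u)$. This proves the last claim. ∎

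For the random instance we assume the conclusions of Lemmas 1 and 2 from here on.

## III. Extended and Localized Ground States

In this section $L$ is any $(R,\Omega,\zeta)$-sparse set, and $\zeta^{1/3}\le\Delta\le1$. Let $H=V-P$ with $P$ radial and stochastic, and let $\psi$ be its ground state. With $w=V-E\ge0$, the eigenvalue equation is
$$w\psi=P\psi .$$
We call $H$ *admissible* if it has gap at least $\Delta$ and there are an integer $M\le N^2$ and a number $\rho\in(0,1]$ such that
$$P^M(u,v)\le3\cdot2^{-N}\ \text{ for all }u,v,\qquad\rho^{-M}\le N^3,\qquad w\ge\rho\ \text{ outside }L. \tag{8}$$
Theorem 1 needs only $\rho=1$. The extra freedom is for Theorem 3.

We call $\psi$ *localized at* the cluster $C_0$ if $|\psi_{C_0^+}|^2>1/2$, and *extended* if there is no such cluster.

Let $G=\sum_{t=0}^M(P/\rho)^t$. This matrix is radial and nonnegative, with $\|G\|_1\lesssim1$. By (8), $\psi\le(P/\rho)\psi+\psi_L$. Iterating $M$ times gives
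$$\psi\le3N^32^{-N}|\psi|_1+G\psi_L. \tag{9}$$
So $\psi$ is bounded by a uniform background plus the amplitude spreading out of $L$. The gap gives a converse: the amplitude in a cluster is bounded by the amplitude arriving from far away.

**Lemma 3.** *For admissible $H$ there is a nonnegative radial matrix $F$, with $\|F\|_1\lesssim1$ and $F1_L\lesssim\zeta$, such that every cluster with $|\psi_{C^+}|^2\le1/2$ obeys*
$$\Delta|\psi_C|\le2|(F\psi)_C|. \tag{10}$$

*Proof.* Let $U_t$ be the random walk with kernel $P$. From any starting point, it is in $C^+$ at all of the times $M,2M,\dots,jM$ with probability at most $(3\zeta)^j$. Let $\tau$ be the first $t\ge0$ with $U_t\notin C^+\setminus C$. Since $w\ge\rho$ on $C^+\setminus C$, iterating the eigenvalue equation gives the convergent expansion
$$\psi(u)=\mathbb E_u\Big[\psi(U_\tau)\prod_{t<\tau}w(U_t)^{-1}\Big].$$
Write $\psi=f+f'$, where $f$ collects the walks with $U_\tau\in C$.

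The vector $f$ equals $\psi$ on $C$ and vanishes outside $C^+$. On $C^+\setminus C$ we have $(H-E)f=0$. On $C$ we have $f'=0$, so $(H-E)f=-(H-E)f'=Pf'$. Also $\langle f|\psi\rangle^2\le|f|^2/2$. The gap therefore gives
$$\tfrac12\Delta|\psi_C|^2\le\tfrac12\Delta|f|^2\le\langle f|H-E|f\rangle=\langle\psi_C|Pf'\rangle .$$
It remains to bound $Pf'$ by $F\psi$ on $C$.

For $u\in C$ we have $(Pf')(u)\le\mathbb E_u[\rho^{-\tau'}\psi(U_{\tau'})]$, where $\tau'$ is the exit time from $C^+$. Walks with $\tau'\le M$ contribute at most $(G^{\rm far}\psi)(u)$. For $(j+1)M<\tau'\le(j+2)M$, condition on the walk up to time $jM$ and apply (8) to the remaining steps. These walks contribute at most
$$MN^{3(j+2)}(3\zeta)^j\cdot3\cdot2^{-N}|\psi|_1 .$$
The sum over $j\ge0$ is $\lesssim2^{-N}|\psi|_1$. So we take $F$ to be $G^{\rm far}$ plus a constant matrix with entries $\lesssim2^{-N}$. Then $F1_L\lesssim\zeta$, by (4) and $|L|\le\zeta2^N$. ∎

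**Lemma 4.** *Let $H$ be admissible.*

1. *If $\psi$ is extended, then $|\psi_C|\lesssim\Delta^{-1}\sqrt{\Omega/2^N}$ for every cluster $C$.*
2. *If $\psi$ is localized at $C_0$, then $|\psi|_1\lesssim\sqrt\Omega/\Delta$ and $|\psi_{L\setminus C_0}|_1\lesssim\zeta^{1/12}$.*

*Proof.* For item 1, let $a=\max_C|\psi_C|$, so that $\psi_L\le a1_L$. Radial matrices commute, so (9) gives
$$F\psi\lesssim2^{-N/2}+aGF1_L\lesssim2^{-N/2}+\zeta a .$$
By (10), $\Delta a\lesssim\sqrt\Omega\,(2^{-N/2}+\zeta a)$. The last term can be absorbed on the left, because $\sqrt\Omega\,\zeta/\Delta$ is exponentially small.

For item 2, we first show that $|\psi_{C_0}|\gtrsim1$. Take the norm of (9) on $C_0^+$. The constant term contributes $\lesssim\sqrt\zeta$. The other clusters enter through $G^{\rm far}\Pi_L$. This matrix has row sums $\lesssim\zeta$ and column sums $\lesssim1$, and hence norm $\lesssim\sqrt\zeta$. The remaining term $|G\psi_{C_0}|\lesssim|\psi_{C_0}|$ must therefore be at least $1/2$.

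Let $H'$ be the restriction of $H-E$ to the complement $L^c$. By the gap, $H'\ge\Delta|\psi_L|^2\gtrsim\Delta$. The off-diagonal entries of $H'$ are nonpositive, so its inverse has nonnegative entries. Let $\chi=H'^{-1}1_{L^c}$, extended by zero to $L$. Then $|\chi|\lesssim2^{N/2}/\Delta$ and $\chi\le(P/\rho)\chi+1/\rho$. Iterating as in (9),
$$\chi\lesssim2^{-N}|\chi|_1+1\lesssim1/\Delta .$$
Since $H'\psi_{L^c}=(P\psi_L)_{L^c}$, we have $|\psi_{L^c}|_1=\langle\chi|P\psi_L\rangle\lesssim|\psi_L|_1/\Delta$. Hence
$$|\psi|_1\lesssim\Delta^{-1}\big(\sqrt\Omega+|\psi_{L\setminus C_0}|_1\big).$$
Lemma 3 applies to every cluster other than $C_0$, so
$$|\psi_{L\setminus C_0}|_1\le\sqrt\Omega\sum_{C\ne C_0}|\psi_C|\le\frac{2\sqrt\Omega}\Delta\langle1_L|F\psi\rangle\lesssim\frac{\sqrt\Omega\,\zeta}\Delta|\psi|_1 .$$
Both claims follow from the last two inequalities, because $\Omega\zeta/\Delta^2\le\zeta^{1/12}$. ∎

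**Theorem 4.** *Consider a sequence that starts at $\psi_+$, passes through ground states of admissible Hamiltonians, and ends at a unit vector supported on one cluster. Some consecutive pair has overlap $\lesssim\Delta^{-1}\sqrt{\Omega/2^N}$.*

*Proof.* Let $\psi$ be extended, and let $\phi$ be localized at $C_0$. They may belong to different Hamiltonians, with matrices $G$ and $G'$. Put $a=\max_C|\psi_C|$ and $L'=L\setminus C_0$. By (9) for $\psi$,
$$\langle\psi|\phi\rangle\lesssim2^{-N/2}|\phi|_1+\langle\psi_{C_0}|G\phi\rangle+a\langle1_{L'}|G\phi\rangle .$$
The middle term is $\lesssim a$. By (9) for $\phi$,
$$\langle1_{L'}|G\phi\rangle\lesssim\zeta|\phi|_1+\langle1_{L'}|GG'\phi_{C_0}\rangle+|\phi_{L'}|_1\lesssim1 .$$
Here the second term involves only $(GG')^{\rm far}$, so it is $\lesssim\zeta|\phi|_1$ by (4), and we used Lemma 4. Applying Lemma 4 again,
$$\langle\psi|\phi\rangle\lesssim2^{-N/2}|\phi|_1+a\lesssim\Delta^{-1}\sqrt{\Omega/2^N}.$$
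The same bound holds for $\langle\psi_+|\phi\rangle=2^{-N/2}|\phi|_1$.

If the sequence contains a localized ground state, take the jump into the first one. Otherwise take the last jump. Its overlap is bounded by item 1 of Lemma 4, or by $\sqrt{\Omega/2^N}$ if it starts at $\psi_+$. ∎

Remark: suppose $V$ and every cluster are invariant under flipping all spins. Then a gap in the even subspace is enough. The gap was applied only to $f$, which is even, and to the lowest eigenvalue of $H'$, which has a nonnegative eigenvector and hence an even one.

## IV. Potentials Supported on the Low Energy States

We return to the random instance, and set $y=2\ell/\sqrt D$. We need an uncertainty principle. A unit vector supported on a set $A$ has squared overlap at most $|A|2^{-N}$ with each $X$-basis state. By Hoeffding's inequality,
$$\text{its weight on the eigenspaces with }|X/N|>x\text{ is at most }2|A|e^{-Nx^2/2}. \tag{11}$$
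If $A$ is a cluster and $x=y$, this is exponentially small.

**Lemma 5.** *Let $P=X/N$ and $-(1-2y)\Pi_L\le V\le0$. Then $H=V-P$ has gap at least $1/N$ and ground energy $-1-o(1)\le E\le-1$. Its ground state obeys $|\psi-\psi_+|=o(1)$, and $\psi(u)\ge\frac122^{-N/2}$ for all $u$.*

*Proof.* We use the Birman–Schwinger argument. Let $Q_+=1-|\psi_+\rangle\langle\psi_+|$ and $z=1-1/N$, and define
$$\Gamma=Q_+(z-P)^{-1}Q_+=\int_0^\infty e^{t/N}\big(e^{t(P-1)}-|\psi_+\rangle\langle\psi_+|\big)\,dt .$$
As an operator, $0\le\Gamma\le N$. The semigroup $e^{t(P-1)}$ resamples each spin at rate $2/N$, so the matrix in parentheses has absolute row sum at most $2Ne^{-2t/N}$. Hence $\|\Gamma\|_1\le2N^2$.

By (11), each cluster block of $\Pi_L\Gamma\Pi_L$ has norm at most $1/(z-y)+o(1)$. By (4), the rest has norm $o(1)$. So
$$\|\Gamma^{1/2}\Pi_L\Gamma^{1/2}\|=\|\Pi_L\Gamma\Pi_L\|\le1/(1-2y),$$
which implies $H\ge-z$ on the range of $Q_+$. Since $E\le\langle\psi_+|H|\psi_+\rangle\le-1$, the gap is at least $1/N$.

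We have $|V\psi_+|\le\sqrt\zeta$. Applying $Q_+$ to the eigenvalue equation gives $|Q_+\psi|\le N\sqrt\zeta$. Taking its inner product with $\psi_+$ gives $|E+1|\le2\sqrt\zeta$.

Finally $P\psi\le-E\psi$, so $e^{t(P-1)}\psi\le e^{2t\sqrt\zeta}\psi$. At $t=N^2$, every entry of the left side is at least $(1-o(1))2^{-N/2}$. ∎

## V. Overlaps for the Known Algorithms

The upper bounds in this section use radial test functions. Let $\sigma$ be continuous and independent of $N$, and let $\Phi(u)=\exp(N\int_\delta^{\delta'}\sigma)$ for a fixed $\delta'$. A random spin flip moves away from $u^*$ with probability $1-\delta$. So for fixed $K$, uniformly in $u$,
$$\frac{((X/N)^K\Phi)(u)}{\Phi(u)}=\big[(1-\delta)e^{-\sigma(\delta)}+\delta e^{\sigma(\delta)}\big]^K+o(1). \tag{12}$$

### A. The Dilogarithm

Here and in the next subsection, $P=(X/N)^K$ and $V=H_Z/B$. Recall that $\langle\psi_+|\psi\rangle=2^{-N/2}|\psi|_1$. The constant comes from
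$$\int_0^{-\ln(1-b)}\ln\frac b{1-e^{-x}}\,dx=\int_0^b\frac{\ln(b/t)}{1-t}\,dt=\mathrm{Li}_2(b). \tag{13}$$

**Lemma 6.** *Under the hypotheses of Theorem 2, item 1, $\ln|\psi|_1\ge(\mathrm{Li}_2(b)-o(1))N/(2DK)$.*

*Proof.* This is the random walk argument of Ref. [1], without linearizing the energy. Let $u^*$ be the ground state of $H_Z$ in the hypothesis. From $w(u^*)\psi(u^*)=(P\psi)(u^*)\le N^{-1/2}$ we get $w(u^*)=o(1)$.

The matrix $P$ is irreducible, so $\psi$ and $w$ are positive. In $\psi=(w^{-1}P)^n\psi$, keep only the entry $\psi(u^*)$ on the right, and sum over configurations. For the walk started at $u^*$, Jensen's inequality gives
$$|\psi|_1\ge\psi(u^*)\,\mathbb E\prod_{j=1}^nw(U_j)^{-1}\ge\psi(u^*)\prod_{j=1}^n\big(\mathbb E\,w(U_j)\big)^{-1}.$$
All terms have degree $D$, so $\mathbb EH_Z(U_j)=(1-2D/N)^{jK}E_0$. Hence
$$\mathbb E\,w(U_j)=(1-e^{-2DKj/N})/b+o(1).$$
Take $n=\lfloor-\ln(1-b)N/(2DK)\rfloor$ and bound the error $o(1)$ by a constant $\theta>0$. The logarithm of the product is then at least $N/(2DK)$ times a Riemann sum. Its limit tends to (13) as $\theta\to0$. ∎

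**Lemma 7.** *Take the random instance and odd $3\le K\le e^{\sqrt D/2}$. If the gap is inverse polynomial and $\psi(u^*)\ge1/2$, then $\ln|\psi|_1\le(\mathrm{Li}_2(b)+o_D(1))N/(2DK)$.*

*Proof.* Outside $L$ we have $w\ge(1-\lambda)/b\ge1$. So $H$ is admissible with $\rho=1$ and $M=N^2$; the mixing condition is checked for every driver in Section VI. Since $\psi(u^*)\ge1/2$, Lemma 4 shows that $\psi$ is localized at $C^*$ and that $|\psi_{L\setminus C^*}|_1\le1$.

Let $A$ be the union of $L\setminus C^*$ and the ball $\delta<\delta_-$. Then $|\psi_A|_1\le1+e^{NS(\delta_-)/2}$. Put $\omega(\delta)=1-e^{-2D\delta}$. By (7) and the bound outside $L$,
$$w\ge(1-\epsilon)\,\omega(\delta)/b\quad\text{outside }A.$$
Let $b'=b/(1-3\epsilon)$, and define
$$\sigma(\delta)=\frac1K\max\Big\{0,\ \ln\frac{b'}{\omega(\max(\delta,\delta_-))}\Big\},\qquad\Phi=\exp\Big(N\int_\delta^1\sigma\Big).$$
By (13), $1\le\Phi\le\exp[N\,\mathrm{Li}_2(b')/(2DK)]$.

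Since $K\ge2$, convexity gives $K(e^{2\sigma}-1)\le2(e^{K\sigma}-1)$. Wherever $\sigma>0$ we have $\delta=O(1/D)$, and so $\delta e^{K\sigma}\le\delta/\omega(\delta)=O(1/D)$. Thus (12) gives, outside $A$,
$$P\Phi\le(1+O(1/D))e^{-K\sigma}\Phi\le(1-2\epsilon)\,\omega\Phi/b .$$
It follows that $w\Phi-P\Phi\ge\epsilon\,\omega(\delta_-)$ outside $A$. The eigenvalue equation says that $\langle\psi|w\Phi-P\Phi\rangle=0$, so
$$\epsilon\,\omega(\delta_-)\,|\psi_{A^c}|_1\le\langle\psi_A|P\Phi\rangle\le|\psi_A|_1\max\Phi .$$
The factor $\epsilon\,\omega(\delta_-)$ does not depend on $N$, and $S(\delta_-)=o_D(1)/(DK)$ in our range of $K$. ∎

### B. The Gap of $H_s$

Refs. [1,2] argue heuristically that random instances have few enough low energy states for the algorithm to work. We prove this for large odd $D$.

**Lemma 8.** *For the random instance and fixed odd $K\ge20D$, with high probability $H_s$ has gap at least $\frac12(1-b)N^{-2D}$ for all $s\in[0,1]$, and $\psi(u^*)=1-o(1)$.*

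*Proof.* *Level spacing.* We use the isolation argument of Ref. [16]. Fix a monomial $I$, and compare the minimum energies on the two halves of the cube where it equals $+1$ and $-1$. Their difference is $2(N/\binom ND)^{1/2}J_I$ plus a variable independent of $J_I$. It is below $N^{-2D}$ in absolute value with probability at most $N^{-3D/2}$. Any two configurations differ on some monomial. So with high probability $H_Z(u)-E_0\ge N^{-2D}$ for all $u\ne u^*$.

*Entropy.* Let $W(x)$ count the configurations with $H_Z\le E_0+xN$. We claim that, with high probability,
$$\ln W(x_j)\le Nx_j^{1/4}\quad\text{for all }x_j=2^{-j}/D\ge1/N,\ j\ge0. \tag{14}$$
For such an $x$, let $\mathcal Z$ and $\langle\cdot\rangle$ be the partition function and the Gibbs average at $\beta=x^{-1/2}$. Let $u,v$ be independent Gibbs samples. Gaussian integration by parts gives
$$\beta N\,\mathbb E\langle1-\kappa(u,v)\rangle=\mathbb E\langle-H_Z\rangle\le2N .$$
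Since $1-\kappa\ge d(u,v)/N-O(1/N)$, we get $\mathbb E\langle d(u,v)\rangle\le3N/\beta$. The entropy of $u$ is at most that of the coordinatewise product $uv$. By subadditivity and concavity, the expected Gibbs entropy is therefore at most $NS(3/\beta)$.

Now $\ln W(x)\le Y:=\beta xN+\beta E_0+\ln\mathcal Z$, and $\beta E_0+\ln\mathcal Z$ is at most the Gibbs entropy. So
$$\mathbb EY\le N\big[\sqrt x+S(3\sqrt x)\big]\le Nx^{1/3}.$$
By Markov's inequality, (14) fails at $x_j$ with probability at most $x_j^{1/12}$, which is summable in $j$. For each fixed $j$ the failure probability tends to zero, because $Y$ is $2\beta\sqrt N$-Lipschitz in $J$. This proves (14).

*Gap.* Let $Q=1-|u^*\rangle\langle u^*|$ and $w_0=(H_Z-E_0)/B$. We bound the norm of $|P|^{1/2}w_0^{-1/2}$ on the range of $Q$ by splitting the configurations into sets. A set $A$ contributes at most the square root of
$$\|\Pi_A(X/N)^{K-1}\Pi_A\|\ \max_Aw_0^{-1}. \tag{15}$$

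- For $A=L^c$, (15) is at most $b/(1-\lambda)$.
- For the part of $L$ with $H_Z>E_0+N/D$, it is at most $2Dy^{K-1}+o(1)$, by (11) and (4).
- On the set counted by $W(x_j)$, apply (11) and (14) with threshold $2x_j^{1/8}\le x_j^{1/9}$. The first factor in (15) is at most $x_j^{2D+2}+2e^{-N^{3/4}}$. The second is at most $4/x_j$ on the shell between $x_{j+1}$ and $x_j$. On the last set, where $x_j<2/N$, it is at most $2N^{2D+1}$.

The square roots sum to at most $\sqrt b+o_D(1)$. So $Q|P|Q\le\frac12(1+b)w_0$, and on the range of $Q$
$$Q(H_s-E_0)Q\ge\tfrac12(1-b)(H_Z-E_0)\ge\tfrac12(1-b)N^{-2D}.$$
The ground energy is at most $E_0$, so the gap bound follows. Applying $Q$ to the eigenvalue equation gives $|Q\psi|=O(N^{2D})\,B\,\big|P|u^*\rangle\big|=O(N^{2D+1-K/2})=o(1)$. ∎

### C. The Piecewise Linear Potential

**Lemma 9.** *For the random instance, the ground state of (2) has $\ln(2^{N/2}\psi(u^*))=(c_{b,\eta}+o_D(1))N/(2D)$.*

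*Proof.* Lemma 5 applies, so the Hamiltonian is admissible and $\psi$ is extended. Let $\sigma_0(\delta)=-\ln(1-\nu(q^D))$, and define $\delta_2=O(1/D)$ by $(1-2\delta_2)^D=(1-\eta)/2$. By (6), $w=e^{-\sigma_0(\delta)+o_D(1)}$ for $\delta\le4r$, and $w\ge1$ for $\delta_2\le\delta\le4r$. The substitution $x=q^D$ gives
$$\int_0^{\delta_2}\sigma_0=(c_{b,\eta}+o_D(1))/(2D).$$

For the lower bound, iterate $\psi=w^{-1}P\psi$ from $u^*$ for $\lfloor\delta_2N\rfloor$ steps. Keep only the walks that flip distinct spins, which have probability $e^{-O(N/D^2)}$. Each has weight $\exp[N\int_0^{\delta_2}\sigma_0+o_D(1)N/D]$, and $\psi\ge\frac122^{-N/2}$ at its endpoint.

For the upper bound, choose $\theta=o_D(1)$ that tends to zero more slowly than $r$ and than the error in $\ln w$. Let $\Phi=\exp(N\int_\delta^{\delta_2}(\sigma_0+\theta))$. By (12), $P\Phi\le e^{-\theta/2}w\Phi$ on the ball $d(\cdot,u^*)<2R$. In this ball, $w<1$ occurs only where $\Phi\ge1$, and always $w\ge1-b$. So for a large constant $c$, the function $\Phi'=1+c\Phi$ obeys $P\Phi'\le w\Phi'$ there.

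If $\psi/\Phi'$ attains its maximum over the closed ball at an interior point, it attains it at every neighbor too. Hence the maximum is attained on the sphere $d(\cdot,u^*)=2R$. By Lemma 2, points of that sphere have $\bar d>R$ to all of $L$. So (9), (4) and Lemma 4 give $\psi\lesssim2^{-N/2}$ on the sphere. Thus $\psi(u^*)\lesssim2^{-N/2}\Phi'(u^*)$, as required. ∎

## VI. Proof of Theorems 1, 2, 3

**Theorem 1.** We first check that every driver obeys the mixing condition in (8) with $M=N^2$. Consider the eigenvector $\prod_{i\in I}u_i$, where $I$ is neither empty nor the set of all spins. Fix $i\in I$ and $j\notin I$. A step of length $d$ flips exactly one of $i,j$ with probability $2d(N-d)/(N(N-1))\ge2/N$. The contributions of such steps cancel under the exchange of $i$ and $j$. So the eigenvalue has modulus at most $1-2/N$, and
$$P^{N^2}(u,v)\le2\cdot2^{-N}+e^{-2N}\le3\cdot2^{-N}.$$
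The Hamiltonians in item 1 are therefore admissible with $\rho=1$, and item 1 follows from Lemma 1 and Theorem 4.

For item 2, Lemma 5 gives the gap, the overlap with $\psi_+$, and condition (3). Define $\delta_1$ by $(1-2\delta_1)^D=2\lambda$, so that $\delta_1=(1-o_D(1))\ell/(4D)$. By (6), the ball of radius $\delta_1N$ about $u^*$ lies in $L$. On $L$ we have $w=2y+o(1)\le3y$. Iterating $\psi=w^{-1}P\psi$ gives
$$\psi(u^*)\ge\tfrac12\,2^{-N/2}(3y)^{-\lfloor\delta_1N\rfloor}.$$
Since $\ln(1/(3y))=(\frac12-o_D(1))\ell$, this is the claim.

**Theorem 2.** Item 1 is Lemma 6. Item 2 follows from Lemmas 6, 7 and 8. Item 3 follows from Lemmas 5 and 9, together with $\nu(x)<bx$ on $(0,1)$ and $\mathrm{Li}_2(b)=-\int_0^1\ln(1-bx)\,dx/x$.

**Theorem 3.** For $P=(X/N)^K$, take $M=\lceil N\ln N/K\rceil$ and $\rho=(1-2/N)^K$. For large $N$ we have $\rho^{-M}\le N^3$, and
$$2^NP^M(u,v)\le\sum_k\binom Nk|1-2k/N|^{KM}\le2(1+N^{-2})^N\le3 .$$
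Suppose that fixing at most two spins gives a subcube of constant energy $E_1$, and that all energies outside $L$ are at least $E_1$. The uniform state on the subcube has $\langle P\rangle\ge\rho$, so $E\le g(E_1)-\rho$. By monotonicity, $w\ge\rho$ outside $L$. So (8) holds automatically, and Theorem 4 applies once $L$ is sparse.

In item 1, let $L$ be the single cluster consisting of the two ground states $\pm(1,\dots,1)$. It is $(\lfloor N/4\rfloor,2,e^{-N/10})$-sparse. The subcube $Z_1=1$, $Z_2=-1$ has energy $E_0+2$, which is the first excited level. Theorem 4 and the remark after it give the claim.

In item 2, use the set $\{Z_0=1\}\times L$ and the subcube $Z_0=-1$. Adding a spin does not decrease $\bar d$, and it at most doubles each $C^+$. A sphere of radius $d$ meets the half cube $Z_0=1$ in a sphere of radius $d$ or $d-1$. So by Lemma 1 the new set is sparse with the same parameters. ∎

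## VII. Discussion

The optimum in Theorem 1 is set by the volume of the well around the ground state. A classical algorithm can exploit the same volume. Run the conditioning-and-search algorithm of Ref. [6] with threshold set $L$ and search radius $\delta_1N$. Up to polynomial factors, its expected time is
$$2^Ne^{-NS(\delta_1)}+|L|=2^N\exp[-(1-o_D(1))N\ell^2/(4D)].$$
To leading order, then, the best short path obeying (3) ties with the amplitude amplified version of this algorithm. The two known short path algorithms, in the ranges of Theorem 2, are exponentially slower than that at large $D$.

Our results for random instances are asymptotic in $D$ and say nothing about small degrees such as $D=3$. The lower bounds also do not cover non-stoquastic drivers, drivers that are not radial, or algorithms such as tilted walks [7] that avoid ground states.

The main open question is whether condition (3) can be dropped for monotone potentials on the unmodified random instance. We have proved this only after adding the extra qubit of Theorem 3. The remaining case is that of potentials whose classically allowed region extends above the energy $-\lambda N$. Our cluster decomposition does not reach those energies.
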